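\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\setlist{font=\normalfont,topsep=1ex,parsep=0ex}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{method}{Algorithm}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}

\begin{document}

\title{\bfseries\scshape A short convergence proof for proximal
quasi-Newton methods based on model functions}
\author{Claude}
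\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
We give a short, self-contained proof of Jia's convergence theorem for the
model proximal quasi-Newton method: if the objective has the
Kurdyka--{\L}ojasiewicz property at one accumulation point of the iterates,
then the whole sequence converges to that point, which is stationary. We reduce
the algorithm to one inequality between function values. Its limit gives
stationarity. The same inequality bounds each step by a multiple of the distance
to the next sublevel set, and this gives convergence. The proof uses no
subgradient at any iterate and no relation between consecutive step lengths. It
needs only a quadratic bound on the model error, so it also covers models whose
error is nonsmooth.
\par}

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{Eq:P}\tag{P}
  \min_{x\in\R^n}\ f(x)
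\end{equation}
for a proper lower semicontinuous function $f:\R^n\to\R\cup\{\infty\}$. The method
of Jia \cite{Jia} replaces $f$ by a model $f_{x^k}$ at the current iterate and
takes for $x^{k+1}$ a solution of
\[
  \min_x\ f_{x^k}(x)+\frac{\gamma_k}{2}\|x-x^k\|_{H_k}^2 .
\]
The matrix $H_k$ depends continuously on $x^k$, and $\gamma_k$ is found by
backtracking. The main theorem of that paper \cite[Section~4.3]{Jia} says that the
iterates converge to a stationary point if $f$ has the Kurdyka--{\L}ojasiewicz
(KL) property at one of their accumulation points. Neither the iterates nor the
matrices are assumed to be bounded.

The usual route to such a theorem is that of Attouch and Bolte \cite{AB} and
Attouch, Bolte and Svaiter \cite{ABS}. It combines sufficient decrease with the
relative error condition
\begin{equation}\label{Eq:RelErr}
  \dist\big(0,\partial f(x^{k+1})\big)\le C\|x^{k+1}-x^k\| .
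\end{equation}
Jia, Kanzow and Mehlitz \cite{JKM} adapted it to the case where
\eqref{Eq:RelErr} is known only near an accumulation point. The proofs in
\cite{Jia} and in Yagishita and Ito \cite[Theorem~2.3]{YI} have this local form.
The most compact account of the scheme that we know is by Lewis and Tian
\cite[Theorems~5.4 and~6.5]{LT}. They take the decrease and relative error
conditions as hypotheses, and their theorem on critical points assumes a relatively
compact sequence and the KL property at every point.

For general models, \eqref{Eq:RelErr} can fail. Drusvyatskiy, Ioffe and Lewis
\cite{DIL} use Ekeland's principle to find an almost stationary point near the
iterate instead. Bolte and Pauwels \cite{BP} and Mukkamala, Fadili and Ochs
\cite{MFO} apply the KL inequality to an auxiliary function. Xu, Li and Pong
\cite{XLP} apply it to $f$ itself by means of approximate subgradients, for weakly
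convex $f$ and bounded iterates.

Our proof is closest to a different argument, due to Bolte, Daniilidis, Ley and
Mazet \cite[Corollary~4 and Section~3.4]{BDLM}. Building on Az\'e and Corvellec
\cite{AC}, they express the KL inequality as a bound on distances between sublevel
sets. They deduce convergence of the exact proximal point method, whose steps are
projections onto sublevel sets. Our observation is that, near the accumulation
point, the model, the metric and the line search lengthen such a step by at most
a constant factor.

\section{Contributions}

\textbf{One inequality for the algorithm.}
For $x^k$ near the accumulation point $x^*$ we show that
\[
  f(x^{k+1})+a\|x^{k+1}-x^k\|^2\le f(y)+b\|y-x^k\|^2\qquad\forall y\in\R^n .
\]
Passing to the limit gives $f(x^k)\to f(x^*)$ and the stationarity of $x^*$
together. Choosing $y$ in the sublevel set $\{f\le f(x^{k+1})\}$ gives a
telescoping bound on the step length.

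\medskip\noindent
\textbf{Fewer steps when using the KL property.}
Once the decrease and the convergence of the values are known, the usual route
still has to
\begin{enumerate}[(i)]
\item derive \eqref{Eq:RelErr} from the optimality conditions of the subproblem;
\item treat separately the runs that reach the value $f(x^*)$;
\item obtain a nonlinear relation between two consecutive step lengths, linearize
  it by the arithmetic--geometric mean inequality, and sum it;
\item prove by a joint induction that these sums stay small and that the iterates
  stay near $x^*$;
\item conclude by the Cauchy criterion and the closedness of $\partial f$.
\end{enumerate}
In place of these five steps we use one lemma about $f$ alone
(Lemma~\ref{Lem:Sublevel}) and the monotonicity of one scalar sequence. The lemma is
a local form of the known sublevel estimate. We prove it in full by a single
minimization, without Ekeland's principle or subdifferential calculus. The
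complete proof of the main theorem consists of Lemma~\ref{Lem:Comparison},
Theorem~\ref{Thm:Sub}, Lemma~\ref{Lem:Sublevel} and Theorem~\ref{Thm:Main}.

\medskip\noindent
\textbf{Weaker hypotheses.}
The first-order assumption on the model in \cite{Jia} enters our proof only through
a quadratic bound on the model error. Hence the theorem also holds for some methods
that violate \eqref{Eq:RelErr}; see Section~\ref{Sec:Ex}.

\section{Preliminaries}

We write $B_\rho(x)$ for the closed Euclidean ball of radius $\rho$ about $x$, and
$\|x\|_A:=\sqrt{\langle Ax,x\rangle}$ for a symmetric positive definite matrix $A$.
The symmetric matrices with all eigenvalues at least $\mu$ form the set
$\R^{n\times n}_{\ge\mu}$.

As in \cite[Definition~8.3]{RW}, a vector $v$ belongs to the \emph{regular
subdifferential} $\hat\partial f(z)$ at $z\in\dom f$ if
\[
  f(y)\ge f(z)+\langle v,y-z\rangle+o(\|y-z\|)\qquad\text{as }y\to z .
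\]
The \emph{limiting subdifferential} $\partial f(z)$ consists of the limits of vectors
$v^j\in\hat\partial f(z^j)$ with $z^j\to z$ and $f(z^j)\to f(z)$. We need only the
inclusion $\hat\partial f(z)\subset\partial f(z)$. A point $z$ is \emph{stationary}
if $0\in\partial f(z)$.

\begin{definition}[Model function]
A \emph{model} of $f$ at $\bar x\in\dom f$ is a proper lower semicontinuous function
$f_{\bar x}$ with $\dom f_{\bar x}=\dom f$ and $f_{\bar x}(\bar x)=f(\bar x)$.
\end{definition}

Every local model function in the sense of \cite{Jia} is a model in this sense.

\begin{definition}[KL property]\label{Def:KL}
The function $f$ has the \emph{KL property} at $x^*\in\dom\partial f$ if
\begin{equation}\label{Eq:KL}
  \varphi'\big(f(z)-f(x^*)\big)\dist\big(0,\partial f(z)\big)\ge1
  \quad\text{for all $z\in U$ with $0<f(z)-f(x^*)<\eta$,}
\end{equation}
for some $\eta>0$, some neighborhood $U$ of $x^*$, and some continuous concave
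$\varphi:[0,\eta]\to[0,\infty)$ that vanishes at $0$ and has a continuous positive
derivative on $(0,\eta)$.
\end{definition}

We put $\varphi(t):=\varphi(\eta)$ for $\eta<t\le\infty$. The extension is still
continuous, nondecreasing and concave.

\section{Algorithm and Convergence Analysis}

\subsection{Algorithm}

The following is the method of \cite{Jia}.

\begin{method}[Model proximal quasi-Newton method]\label{Alg}
Fix $\tau>1$, $\mu>0$, $0<\gamma_{\min}\le\gamma_{\max}<\infty$,
$\delta\in(0,\frac12)$, a continuous map $H:\R^n\to\R^{n\times n}_{\ge\mu}$, and
$x^0\in\dom f$. For $k=0,1,\dots$, as long as $x^k$ is not stationary:
\begin{enumerate}[1.]
\item Put $H_k:=H(x^k)$ and pick $\gamma_k^0\in[\gamma_{\min},\gamma_{\max}]$.
\item For $i=0,1,\dots$, put $\gamma_{k,i}:=\tau^{i+1}\gamma_k^0$ and find a
  solution $x^{k,i}$ of
  \begin{equation}\label{Eq:Subproblem}
    \min_x\ f_{x^k}(x)+\frac{\gamma_{k,i}}2\|x-x^k\|_{H_k}^2 .
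  \end{equation}
  Stop at the first $i$ for which
  \begin{equation}\label{Eq:Accept}
    |f(x^{k,i})-f_{x^k}(x^{k,i})|\le
    \delta\frac{\gamma_{k,i}}2\|x^{k,i}-x^k\|_{H_k}^2 .
  \end{equation}
\item With this $i$, put $\gamma_k:=\gamma_{k,i}$ and $x^{k+1}:=x^{k,i}$.
\end{enumerate}
\end{method}

A run that stops has found a stationary point, so we consider infinite runs.

\begin{assumption}\label{Ass:Model}
\leavevmode
\begin{enumerate}[(a)]
\item Algorithm~\ref{Alg} generates a sequence $(x^k)_{k\in\N}$ with an accumulation
  point $x^*$.
\item We have $f_{x^k}=f+g_{x^k}$ with continuously differentiable
  $g_{x^k}:\R^n\to\R$, and there are $L,\rho>0$ such that
  \begin{equation}\label{Eq:H2}
    \|\nabla g_{x^k}(x)\|\le L\|x-x^k\|
    \qquad\text{for all $x\in\R^n$ and $x^k\in B_\rho(x^*)$.}
  \end{equation}
\end{enumerate}
\end{assumption}

Part (b) is hypothesis (H2) of \cite[Section~4.1]{Jia} with a smooth model error,
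as required in the main theorem there. We ask for a common $L$ only at centers near
$x^*$, which includes the relaxation mentioned in \cite[Section~4.3]{Jia}. That paper
also assumes that $f$ is bounded below, which we do not need, and that each model has
an affine minorant, which makes \eqref{Eq:Subproblem} solvable.

Since $g_{x^k}(x^k)=0$, integrating \eqref{Eq:H2} along a segment gives
\begin{equation}\label{Eq:Q}\tag{Q}
  |f_{x^k}(y)-f(y)|\le\frac L2\|y-x^k\|^2
  \qquad\text{for all $y\in\dom f$ and $x^k\in B_\rho(x^*)$.}
\end{equation}
The proof of the main theorem uses (b) only through \eqref{Eq:Q}.

\begin{lemma}\label{Lem:Comparison}
Under Assumption~\ref{Ass:Model}, the values $f(x^k)$ are nonincreasing, and there
are $b\ge a>0$ such that, whenever $x^k\in B_\rho(x^*)$,
\begin{equation}\label{Eq:Comparison}
  f(x^{k+1})+a\|x^{k+1}-x^k\|^2\le f(y)+b\|y-x^k\|^2\qquad\forall y\in\R^n .
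\end{equation}
\end{lemma}

\begin{proof}
The point $x^{k+1}$ passes the test \eqref{Eq:Accept} and solves
\eqref{Eq:Subproblem}. Hence, for all $k$ and $y$,
\begin{equation}\label{Eq:Basic}
\begin{aligned}
  f(x^{k+1})+(1-\delta)\frac{\gamma_k}2\|x^{k+1}-x^k\|_{H_k}^2
  &\le f_{x^k}(x^{k+1})+\frac{\gamma_k}2\|x^{k+1}-x^k\|_{H_k}^2\\
  &\le f_{x^k}(y)+\frac{\gamma_k}2\|y-x^k\|_{H_k}^2 .
\end{aligned}
\end{equation}
Taking $y=x^k$ gives $f(x^{k+1})\le f(x^k)$. Now let $x^k\in B_\rho(x^*)$. By
\eqref{Eq:Q}, any trial with $\gamma_{k,i}\ge L/(\delta\mu)$ passes the test, so
$\gamma_{\min}\le\gamma_k\le\bar\gamma:=\tau\max\{\gamma_{\max},L/(\delta\mu)\}$.
Thus \eqref{Eq:Basic} and \eqref{Eq:Q} give \eqref{Eq:Comparison} with
\[
  a:=\tfrac12(1-\delta)\mu\gamma_{\min},\qquad
  b:=\tfrac12\Big(L+\bar\gamma\max_{x\in B_\rho(x^*)}\|H(x)\|\Big).\qedhere
\]
\end{proof}

Upper bounds of this kind on $f(x^{k+1})$ are familiar from complexity estimates;
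see, for example, \cite{Nesterov}. Here the step length on the left plays the main
role.

\subsection{Subsequential Convergence Analysis}

We first pass to the limit in \eqref{Eq:Comparison} with $y$ fixed. This device is
standard; compare \cite[Theorem~2.1 and Proposition~2.2]{YI}.

\begin{theorem}\label{Thm:Sub}
Under Assumption~\ref{Ass:Model}, we have $f(x^k)\downarrow f(x^*)$ and
$0\in\hat\partial f(x^*)$. In particular, $x^*$ is stationary.
\end{theorem}

\begin{proof}
Along a subsequence converging to $x^*$, lower semicontinuity and
\eqref{Eq:Comparison} give
\[
  f(x^*)\le\lim_{k\to\infty}f(x^k)\le f(y)+b\|y-x^*\|^2\qquad\forall y\in\R^n ,
\]
where the limit exists by monotonicity. The choice $y=x^*$ identifies it as
$f(x^*)$. The inequality between the outer terms shows that
$0\in\hat\partial f(x^*)$.
\end{proof}

This also settles a point in the proof in \cite{Jia}, where $f(x^k)-f(x^*)$ is taken
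to be small before $f(x^k)\to f(x^*)$ has been established.

\subsection{Sequential Convergence Analysis}

\begin{assumption}\label{Ass:KL}
The KL property of Definition~\ref{Def:KL} holds at $x^*$, with data
$\eta,U,\varphi$.
\end{assumption}

Subtracting a constant from $f$ and from all models, we assume from now on that
$f(x^*)=0$. We fix $\varepsilon>0$ with $B_\varepsilon(x^*)\subset U$ and
$\varepsilon\le\min\{\rho,\varphi(\eta)\}$.

The next lemma does not involve the algorithm. It is a local version of the
estimate in \cite{AC} and \cite[Corollary~4]{BDLM}. We give up the sharp constant,
which lets us use a quadratic penalty in the proof.

\begin{lemma}\label{Lem:Sublevel}
Let Assumption~\ref{Ass:KL} hold. If $0\le s\le f(x)$ and
$\|x-x^*\|+3\varphi(f(x))<\varepsilon$, then there is $z\in B_\varepsilon(x^*)$ with
\[
  f(z)\le s\qquad\text{and}\qquad\|z-x\|\le3\big(\varphi(f(x))-\varphi(s)\big).
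\]
\end{lemma}

\begin{proof}
We have $\varphi(f(x))<\varphi(\eta)$, so $f(x)<\eta$. If $s=f(x)$, take $z=x$.
Otherwise $\Delta:=\varphi(f(x))-\varphi(s)>0$. The function
$F:=\varphi\circ\max\{f,s\}$ is lower semicontinuous and at least $\varphi(s)$, so
\[
  y\mapsto F(y)+\frac{\|y-x\|^2}{9\Delta}
\]
has a minimizer $z$ on $\R^n$. Comparison with $y=x$ gives $\|z-x\|\le3\Delta$ and
$F(z)\le F(x)<\varphi(\eta)$. Hence $z\in B_\varepsilon(x^*)\subset U$ and
$f(z)<\eta$.

Suppose that $f(z)>s$, and put $\lambda:=\varphi'(f(z))>0$. Near $z$ we have $f>s$ by
lower semicontinuity, and so $F=\varphi\circ f$. For $y$ near $z$, the concavity of
$\varphi$ and the minimality of $z$ give
\[
  \lambda\big(f(y)-f(z)\big)\ge F(y)-F(z)
  \ge\frac{2\langle x-z,y-z\rangle-\|y-z\|^2}{9\Delta}.
\]
Thus $v:=2(x-z)/(9\Delta\lambda)$ belongs to $\hat\partial f(z)$. But
$\lambda\|v\|\le2/3$, contrary to \eqref{Eq:KL}.
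\end{proof}

We can now prove the main theorem of \cite{Jia}.

\begin{theorem}\label{Thm:Main}
Under Assumptions~\ref{Ass:Model} and~\ref{Ass:KL}, the whole sequence
$(x^k)_{k\in\N}$ converges to $x^*$, and $x^*$ is a stationary point of
\eqref{Eq:P}. Moreover, $\sum_k\|x^{k+1}-x^k\|<\infty$ and $(H_k)_{k\in\N}$ is
bounded. The same holds with \eqref{Eq:Q} in place of
Assumption~\ref{Ass:Model}\,(b).
\end{theorem}

\begin{proof}
By Theorem~\ref{Thm:Sub}, $x^*$ is stationary and $f(x^k)\downarrow0$. Put
$c:=3\sqrt{b/a}\ge3$ and
\[
  V_k:=\|x^k-x^*\|+c\,\varphi\big(f(x^k)\big).
\]
Suppose that $V_k<\varepsilon$. Apply Lemma~\ref{Lem:Sublevel} with $x=x^k$ and
$s=f(x^{k+1})$, and take $y=z$ in \eqref{Eq:Comparison}. Since $f(z)\le f(x^{k+1})$,
we get
\begin{equation}\label{Eq:Step}
  \|x^{k+1}-x^k\|\le\sqrt{b/a}\,\|z-x^k\|
  \le c\,\varphi\big(f(x^k)\big)-c\,\varphi\big(f(x^{k+1})\big).
\end{equation}
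By the triangle inequality, $V_{k+1}\le V_k$. So $(V_k)$ is nonincreasing once it
falls below $\varepsilon$. It has a subsequence tending to $0$, hence $V_k\to0$ and
$x^k\to x^*$.

Finally, \eqref{Eq:Step} holds for all large $k$ and telescopes, which gives finite
length, and $H_k\to H(x^*)$ by continuity.
\end{proof}

The proof of the main theorem is complete. The same two lemmas also give the usual
rates (compare \cite{AB,LT,YI}), which follow the main theorem in \cite{Jia} without
a proof.

\begin{theorem}\label{Thm:Rates}
Let Assumptions~\ref{Ass:Model} and~\ref{Ass:KL} hold with
$\varphi(t)=\kappa t^{1-\theta}$ on $[0,\eta]$, where $\kappa>0$ and
$\theta\in[0,1)$. Put $r_k:=f(x^k)-f(x^*)$ and $e_k:=\|x^k-x^*\|$.
\begin{enumerate}[(i)]
\item The case $\theta=0$ forces finite termination; that is, it cannot occur for
  an infinite run.
\item If $\theta\in(0,\frac12)$, then $r_{k+1}=O(r_k^{2-2\theta})$ and
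  $e_{k+1}=O(e_k^{2-2\theta})$.
\item If $\theta=\frac12$, then $r_k\to0$ Q-linearly and $e_k\to0$ R-linearly.
\item If $\theta\in(\frac12,1)$, then $r_k=O\big(k^{-1/(2\theta-1)}\big)$ and
  $e_k=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k$ be large. Summing \eqref{Eq:Step}, and taking $y=x^*$ in
\eqref{Eq:Comparison}, we get
\begin{equation}\label{Eq:TwoBounds}
  e_k\le c\kappa\,r_k^{1-\theta},\qquad r_{k+1}\le b\,e_k^2 .
\end{equation}
This proves (ii). It also shows that $r_k>0$, since the algorithm would stop at
$x^*$.

The point $x^{k+1}$ minimizes the sum of $f$ and the smooth function
$g_{x^k}+\frac{\gamma_k}2\|\cdot-x^k\|_{H_k}^2$. So \eqref{Eq:H2} gives
$\dist(0,\partial f(x^{k+1}))\le2b\|x^{k+1}-x^k\|\to0$. For $\theta=0$ this
contradicts \eqref{Eq:KL}, which proves (i).

Now let $\theta\ge\frac12$ and $t\in[0,1]$. Apply Lemma~\ref{Lem:Sublevel} with
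$x=x^k$ and $s=(1-t)r_k$. Concavity gives $\varphi(s)\ge(1-t)\varphi(r_k)$, so
\eqref{Eq:Comparison} with $y=z$ yields
\[
  r_{k+1}\le(1-t)r_k+9b\kappa^2t^2r_k^{2-2\theta}.
\]
With $\sigma:=\min\{1/2,\,1/(36b\kappa^2)\}$ and $t:=2\sigma r_k^{2\theta-1}\le1$ we
obtain $r_{k+1}\le r_k-\sigma r_k^{2\theta}$. For $\theta=\frac12$ this is Q-linear
convergence. For $\theta>\frac12$, the convexity of $r\mapsto r^{1-2\theta}$ turns
it into $r_{k+1}^{1-2\theta}\ge r_k^{1-2\theta}+(2\theta-1)\sigma$, and summation
gives the bound on $r_k$. The bounds on $e_k$ follow from \eqref{Eq:TwoBounds}.
\end{proof}

\section{Examples}\label{Sec:Ex}

This section describes the scope of the hypotheses. Nothing above depends on it.

\subsection{Additive composite problems}

Let $f=q+h$, where $q$ is proper and lower semicontinuous with an affine minorant,
and $h:\R^n\to\R$ is differentiable. Take
\[
  f_{\bar x}(x):=q(x)+h(\bar x)+\langle\nabla h(\bar x),x-\bar x\rangle .
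\]
If $\nabla h$ is Lipschitz continuous, then \eqref{Eq:H2} holds. If it is only
locally Lipschitz continuous, the models satisfy the two conditions of the following
variant.

\begin{proposition}\label{Prop:Local}
In Theorem~\ref{Thm:Main} it suffices to require \eqref{Eq:Q} for
$y\in B_{2\rho}(x^*)\cap\dom f$, provided that there is $C>0$ with
\begin{equation}\label{Eq:Minorant}
  f_{x^k}(y)\ge-C\big(1+\|y-x^k\|^2\big)
  \qquad\text{for all $y\in\R^n$ and $x^k\in B_\rho(x^*)$.}
\end{equation}
\end{proposition}

\begin{proof}
Inequality \eqref{Eq:Basic} and the monotonicity of $f(x^k)$ do not use
\eqref{Eq:Q}. For $x^k\in B_\rho(x^*)$, comparing $x^{k,i}$ with $x^k$ in
\eqref{Eq:Subproblem} gives
\[
  \big(\tfrac12\mu\gamma_{k,i}-C\big)\|x^{k,i}-x^k\|^2\le f(x^0)+C .
\]
So once $\gamma_{k,i}$ exceeds a threshold independent of $k$, the trial point lies
in $B_{2\rho}(x^*)$ and, by \eqref{Eq:Q}, passes the test. With a larger
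$\bar\gamma$, we obtain \eqref{Eq:Comparison} for $y\in B_{2\rho}(x^*)$. The proofs
of Theorems~\ref{Thm:Sub} and~\ref{Thm:Main} need no other $y$.
\end{proof}

\subsection{Composite problems}

Let $f=q+h\circ A$ with $q$ as above, where $h:\R^m\to\R$ is $\ell$-Lipschitz and
$A:\R^n\to\R^m$ has a $\beta$-Lipschitz Jacobian. The model
\[
  f_{\bar x}(x):=q(x)+h\big(A(\bar x)+\mathcal DA(\bar x)(x-\bar x)\big)
\]
satisfies \eqref{Eq:Q} with $L=\ell\beta$. Theorem~\ref{Thm:Main} therefore applies
without smoothness or convexity of $h$ or $q$.

As is known from \cite{DIL}, condition \eqref{Eq:RelErr} can fail for such models.
For instance, let $f(x)=|x^2-1|$ and $x^0>1$. Each $x^{k+1}$ lies between $x^k$ and
the Newton iterate for $x^2-1=0$ from $x^k$, which exceeds $1$. The iterates
decrease, so the steps tend to $0$, while $f'(x^{k+1})\ge2$.

\subsection{Models without a uniform bound}

Some uniformity in the center, as in \eqref{Eq:H2} or \eqref{Eq:Minorant}, is
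necessary. Let $n=1$, $H\equiv1$ and $f=\arctan$. This function is bounded, has the KL
property everywhere, and has no stationary point. Take a smooth $\psi\ge0$ supported
in $[1,3]$ with $\psi(2)=1$, and put
\[
  f_{\bar x}(x):=f(x)-D(\bar x)\,\psi(x-\bar x),\qquad D(\bar x)\ge0 .
\]
Each model is bounded below. Its error is smooth, vanishes on $B_1(\bar x)$, and
satisfies \eqref{Eq:H2} with a constant depending on $\bar x$. In particular, every
line search ends.

Since $f'(x^k)\ne0$, the point $x^k$ does not solve \eqref{Eq:Subproblem}. So the
values decrease strictly and the iterates are distinct. We may thus define
$D(x^k):=\pi+2\cdot4^k$ recursively, and $D:=0$ elsewhere. Then \eqref{Eq:Basic}
with $y=x^k+2$ gives $\gamma_k\ge4^k$, and with $y=x^k$ it gives
$|x^{k+1}-x^k|=O(2^{-k})$. The iterates converge to a point that is not stationary.
Hence, in the main theorem of \cite{Jia}, hypothesis (H2) cannot be read as allowing
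an arbitrary constant for each center, nor as a condition near each center alone.

\section{Conclusion}

Near an accumulation point, a step of the model proximal quasi-Newton method is at
most a constant times as long as the projection onto the sublevel set that it
reaches. The KL property bounds the length of that projection by the decrease of
$\varphi\circ f$, up to a constant. These two facts give convergence of the whole
sequence. The argument relies on solving the subproblems globally, as
Algorithm~\ref{Alg} prescribes. For methods that compute only stationary points of
nonconvex subproblems, the relative error condition remains the natural tool.

\end{document}
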